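# PRUNE: The Label Cost of Routing at a Menu of Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in router CARROT (Somerstep et al., 2025) is minimax optimal when its training prompts are i.i.d. We determine how much training data can be saved by collecting it adaptively. The answer depends on the *menu* $S$ of trade-offs that the router must serve. Suppose the margin exponent is $\alpha<1$ and some metric has Hölder exponent at most one. Then excess risk $\epsilon^{1+\alpha}$ on the whole menu takes, up to constants, $\epsilon^{-2-d/\gamma_k}H$ labels of a $\gamma_k$-smooth metric. The first factor is CARROT's sample size. The factor $H$ is the $\alpha$-dimensional Hausdorff content of $S$, at a resolution set by the roughest metric, even if that metric is known. Adaptivity therefore saves more than a constant factor exactly when the menu has zero $\alpha$-dimensional Hausdorff measure. For the full cost–accuracy frontier it saves nothing in rate, and this extends to smoother metrics. At $\alpha=1$ the formula holds for two metrics, and we give an example in which it fails for three.

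## 1 Introduction

A router sends each prompt to one of several language models so as to balance metrics such as accuracy and cost. Somerstep et al. (2025) analyze CARROT, which estimates each metric by regression and minimizes a weighted sum of the estimates. With $n$ i.i.d. prompts in $\mathbb R^d$ and weights $\mu$, they obtain the minimax rate
$$\Big\{\sum_k\mu_k\,n^{-\gamma_k/(2\gamma_k+d)}\Big\}^{1+\alpha}.$$
Here $\gamma_k$ is the smoothness of metric $k$ and $\alpha$ is the margin exponent. CARROT thus reaches excess risk $\epsilon^{1+\alpha}$ with order $\epsilon^{-2-d/\gamma_k}$ labels of metric $k$.

That paper has two motivations. Labels are expensive, since they require model calls and a judge. Also, one fit should serve many values of $\mu$. These aims pull in opposite directions. The standard way to save labels is to collect them only where the decision is close, but a prompt that is easy at one trade-off may be a close call at another. A lower bound for i.i.d. data cannot say which effect wins.

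We answer this question for an arbitrary set of trade-offs, with a separate label budget for each metric.

**Theorem 1.1 (Theorems 3.4, 3.5 and 3.7 informal).** *The fraction of CARROT's labels that an optimal adaptive scheme needs is the Hausdorff content of the menu, in dimension equal to the margin exponent. If the menu contains a segment, no scheme improves on CARROT by more than a constant factor.*

Two consequences have no counterpart in the i.i.d. theory. First, the cost of a menu is not given by the number of distinguishable trade-offs in it. Second, the metrics interact: a rough cost function raises the number of *accuracy* labels needed, even when the cost is known exactly.

### 1.1 Paper outline

Section 2 defines the problem and an adaptive plug-in router, PRUNE. Section 3 states the lower and upper bounds. Section 4 evaluates them on specific menus and gives the example at $\alpha=1$. Proofs are in Appendix A.

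### 1.2 Related literature

**Routing and multiple objectives.** Routers are commonly compared along a whole cost–accuracy curve (Hu et al., 2024). Lai et al. (2026) account for the cost of a router's supervision and reduce it by labeling sparsely. Wegel et al. (2025) study the sample complexity of learning a family of trade-offs from non-adaptive data.

**Minimax studies in active learning.** The passive theory goes back to Audibert and Tsybakov (2007). The closest work to ours concerns a single decision problem with a single smoothness $\gamma$. For $\gamma\le1$, Minsker (2012) and Locatelli et al. (2017) find the label complexity $\epsilon^{-2-d/\gamma+\alpha}$ up to logarithms. The latter also settle $\gamma>1$ when $\alpha=1$. Kpotufe et al. (2022) treat many classes and show that exact ties can destroy the gain. Ndjia Njike and Siebert (2023) treat general losses, and Shekhar et al. (2019) treat abstention, which involves two thresholds. The elimination scheme in PRUNE comes from this literature.

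For a general menu, these results leave a gap of up to $\epsilon^{-\alpha}$ between the single-problem lower bound and the passive upper bound. We close it, without logarithms. One special case is foreseeable from earlier work. Classifying at every threshold estimates the regression function (Langford and Zadrozny, 2005), and adaptivity does not help Hölder regression (Castro et al., 2005). That argument gives excess risk of order $\epsilon^2$, which is the right order only for $\alpha=1$.

**Geometric measure theory.** We use four classical ideas: the discrete Frostman lemma (see Fässler and Orponen, 2014), Kaufman's (1968) averaging over projections, Whitney's (1935) construction of smooth functions with many critical values, and the rotating Cantor sets of Martin and Mattila (1988). Covers with restricted radii also underlie the intermediate dimensions of Falconer et al. (2020). We prove the versions we need.

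## 2 Routing at a menu and an adaptive plug-in approach

### 2.1 Notation and preliminaries

There are $M\ge2$ models and $K\ge2$ metrics. A prompt $X\in[0,1]^d$ has outcomes $Y\in[0,1]^{M\times K}$, with lower values preferred. Write $P$ for their joint law and $\Phi(x)=\mathbb E[Y\mid X=x]$. For $\mu$ in the simplex $\Delta^{K-1}$, let $\eta_{\mu,m}=\sum_k\mu_k\Phi_{m,k}$. A router $g$ has excess risk
$$\mathcal E_P(\mu,g)=\mathbb E\big[\eta_{\mu,g(X)}(X)-\min_m\eta_{\mu,m}(X)\big].$$
The metrics $k\le K_1$ are unknown. For $k>K_1$, the functions $\Phi_{m,k}$ are given to the learner.

Fix $\tau>0$ and let $\Delta^{K-1}_\tau=\{\mu\in\Delta^{K-1}:\min_k\mu_k\ge\tau\}$. We write $B(x,t)$ for closed Euclidean balls and $\Lambda$ for Lebesgue measure. Constants $c,C>0$ may depend on $M,K,d,\tau$ and the parameters in Section 3.1. Unless stated otherwise, they do not depend on $\epsilon$ or on the menu.

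### 2.2 The data collection problem

A *menu* is a nonempty compact set $S\subset\Delta^{K-1}$. Unlabeled prompts are cheap, so we let the learner know $P_X$. At each step it uses the past to choose a prompt $x\in\operatorname{supp}P_X$ and some metrics. It then sees the corresponding columns of a fresh draw of $Y$ given $X=x$. Let $N_k$ count the draws in which column $k$ is revealed. The learner eventually stops and returns routers $(\hat g_\mu)_{\mu\in S}$.

For the class $\mathcal P(S)$ defined below, call an algorithm *$\epsilon$-accurate* if
$$\sup_{P\in\mathcal P(S)}\ \sup_{\mu\in S}\ \mathbb E\,\mathcal E_P(\mu,\hat g_\mu)\le\epsilon^{1+\alpha}.$$
The *label complexity* $N_k^\star(\epsilon,S)$ is the infimum of $\sup_{P\in\mathcal P(S)}\mathbb EN_k$ over such algorithms.

### 2.3 Adaptive plug-in approach

Given $\epsilon\le1$, put $e_j=2^j\epsilon$ for $0\le j\le\bar j=\lfloor\log_2(1/\epsilon)\rfloor$. Let $h_{k,j}$ be the largest power of two not exceeding $e_j^{1/\gamma_k}$. The constant $C_0$ and the local estimate come from Lemma A.1.

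> **PRUNE (Plug-in Routing Using Nested Elimination).** Initially every pair $(x,\mu)\in\operatorname{supp}P_X\times S$ is open. For $j=\bar j,\dots,0$:
>
> 1. For each $k\le K_1$ and each dyadic cube of side $h_{k,j}$ that contains the prompt of an open pair, buy $\lceil(j+1)e_j^{-2}\rceil$ labels of metric $k$ near the cube and fit the local estimate.
> 2. For each open pair, compute the plug-in risks $\hat\eta_{\mu,m}(x)$. If $j=0$, or if the two smallest differ by more than $6C_0e_j$, let $\hat g_\mu(x)$ be a minimizer and close the pair.

## 3 Statistical efficiency of adaptive data collection

### 3.1 Technical assumptions

For $\gamma>0$ let $p=\lceil\gamma\rceil-1$. A function on $[0,1]^d$ belongs to $\Sigma(\gamma,L)$ if its derivatives of orders $1,\dots,p$ are bounded by $L$, and those of order $p$ are $(\gamma-p)$-Hölder with constant $L$.

**Assumption 3.1 (Smoothness).** $\Phi_{m,k}\in\Sigma(\gamma_k,L)$ for all $m\le M$ and $k\le K$.

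Known metrics also carry an exponent, which may be arbitrarily small. Put
$$\gamma_{\min}=\min_{k\le K}\gamma_k,\qquad\beta=\min(1,\gamma_{\min}).$$
Let $\Delta_\mu(x)$ be the difference between the two smallest of $\eta_{\mu,1}(x),\dots,\eta_{\mu,M}(x)$, counted with multiplicity.

**Assumption 3.2 (Margin).** For fixed $\alpha\in(0,1]$ and $K_\alpha>0$, we have $P_X\{\Delta_\mu\le t\}\le K_\alpha t^\alpha$ for all $\mu\in S$ and $t>0$.

Unlike the condition of Somerstep et al., this excludes exact ties. Our lower bounds therefore do not use the obstruction found by Kpotufe et al. (2022). The value $\alpha=1$ covers margins with bounded density.

**Assumption 3.3 (Strong density).** $P_X$ has a density between $p_{\min}>0$ and $p_{\max}$ on its support. The support fills at least a fraction $c_0$ of every ball of radius at most $r_0$ centered in it.

Let $\mathcal P(S)$ be the class of laws satisfying these assumptions. As usual, lower bounds need a class that is not too narrow. For them we take $r_0\le1$, $p_{\min}\le1$, $p_{\max}\ge2^d$, $c_0$ small in terms of $d$, and $K_\alpha$ large in terms of $d,K,\alpha,L,\tau$ and the $\gamma_k$.

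The *Hausdorff content of $S$ at resolution $r$* is
$$H_r(S)=\inf\Big\{\sum_it_i^\alpha:\ S\subset\bigcup_iB(\mu^i,t_i),\ \mu^i\in S,\ t_i\ge r\Big\}.$$
It satisfies $r^\alpha\le H_r\le H_{sr}\le s^\alpha H_r$ for $s\ge1$. Bi-Lipschitz maps change it by at most a constant factor. Our rate is
$$\boxed{\,n_k(\epsilon,S)=\epsilon^{-2-d/\gamma_k}\,H_{r_k}(S),\qquad r_k=\epsilon^{\beta/\gamma_k}.\,}$$

### 3.2 The lower bound

**Theorem 3.4 (Arbitrary menus).** *There are $c,\epsilon_0>0$ such that the following hold for every menu $S\subset\Delta_\tau^{K-1}$, every $k\le K_1$ and every $\epsilon\le\epsilon_0$.*

*(a) If $\alpha<1$, $\gamma_{\min}\le1$ and $d\ge K-1$, then $N_k^\star(\epsilon,S)\ge c\,n_k(\epsilon,S)$.*

*(b) If $\alpha=1$, then $N_k^\star(\epsilon,S)\ge c\,n_k(\epsilon,S)/\log(1/\epsilon)$. The logarithm can be dropped if $S$ is connected or lies on a line, and so whenever $K=2$.*

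For the full frontier, all the metrics may be smoother than Lipschitz. The smoothness condition in the next theorem is implied by the standing assumption $\alpha\gamma_k<d$ of Somerstep et al.

**Theorem 3.5 (The frontier).** *Let $\alpha\gamma_{\min}<d$. Let $S$ contain a nondegenerate segment of $\Delta^{K-1}_\tau$; for example, $S$ may be the whole simplex. Then for $k\le K_1$ and small $\epsilon$,*
$$N_k^\star(\epsilon,S)\ge c\,\epsilon^{-2-d/\gamma_k}.$$
*Here the constants, including the required size of $K_\alpha$, may depend on the length of the segment.*

**Remark 3.6.** The hard instances in both theorems satisfy the margin condition at every point of the simplex. Both bounds remain true if all metrics other than $k$ are revealed. In Theorem 3.4, $P_X$ is uniform on the cube.

### 3.3 The upper bound

**Theorem 3.7 (Upper bound).** *There are $c,C>0$ such that, for every menu and every $\epsilon\le1$, PRUNE with input $c\epsilon$ is $\epsilon$-accurate and satisfies*
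$$\sup_{P\in\mathcal P(S)}\mathbb EN_k\le C\,n_k(\epsilon,S)\qquad\text{for all }k\le K_1.$$

**Corollary 3.8.** *Let $S\subset\Delta_\tau^{K-1}$. Assume the conditions of Theorem 3.4(a), or that $\alpha=1$ and $K=2$. Then $N_k^\star(\epsilon,S)\asymp n_k(\epsilon,S)$, and one algorithm attains all $K_1$ optimal budgets together. Moreover,*
$$N_k^\star(\epsilon,S)=o\big(\epsilon^{-2-d/\gamma_k}\big)\iff S\text{ has zero }\alpha\text{-dimensional Hausdorff measure}.$$

The equivalence holds because a compact set is null exactly when it has *finite* covers with arbitrarily small $\sum t_i^\alpha$, that is, when $H_r(S)\to0$.

The savings come from adaptivity and not from the exclusion of ties. The proof of Theorem 3.4 also shows that an i.i.d. sample must have size of order $\epsilon^{-2-d/\gamma_k}$ for each of these menus.

## 4 Case studies

### 4.1 The price of a menu

In the setting of Corollary 3.8, the fraction of CARROT's labels that is needed is as follows, with $r=r_k$.

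| Menu | Order of $H_r(S)$ |
|---|---|
| One trade-off | $r^\alpha$ |
| $G$ equally spaced points on a fixed segment | $\min(1,Gr^\alpha)$ |
| A connected set of diameter $w$ | $\max(r,w)^\alpha$ |
| A fixed self-similar Cantor set of dimension $s$ | $r^{(\alpha-s)_+}$ |
| A fixed affine copy of $\{0,1,\frac12,\frac13,\dots\}$ | $r^{\alpha^2/(1+\alpha)}$ |

In the first four rows, the upper bounds use either one ball or balls of radius $r$. The lower bounds in rows two to four use three facts, respectively. A ball of radius $t$ holds at most $1+CGt$ grid points. A cover of a connected set has $\sum2t_i\ge w$. The natural Cantor measure of a ball is at most $Ct^s$.

For the last row, let $I=\lceil r^{-\alpha/(1+\alpha)}\rceil$. Cover the first $I$ terms separately and the rest with one ball, at total cost $O(Ir^\alpha)$. Conversely, a ball of radius $t\ge r$ holds at most $\min(I,1+CtI^2)\le C(t/r)^\alpha$ of the terms with index in $(I,2I]$.

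This row shows why covering numbers are the wrong measure. At $\alpha=1/2$, every cover by balls of one common radius has $\sum t_i^\alpha\ge c$. Yet only a fraction $r^{1/6}$ of the labels is needed.

### 4.2 A known but rough cost

Take one trade-off, an unknown accuracy with exponent $\gamma_1$, and a known cost with exponent $\gamma_2<\min(1,\gamma_1)$. With $n$ judge labels, the optimal excess risk is of order
$$n^{-\gamma_1(1+\alpha)/(2\gamma_1+d-\alpha\gamma_2)}.$$
A rough cost scatters the close calls over many neighborhoods, and accuracy must be learned in each of them. As $\gamma_2\to0$, the exponent returns to CARROT's.

### 4.3 Content is not the whole answer at $\alpha=1$

The logarithm in Theorem 3.4(b) cannot be replaced by a constant.

**Proposition 4.1.** *Let $\alpha=1$, $M=2$ and $K=3$. There is a menu $S$ in the interior of the simplex with $H_r(S)\asymp1$ for all $r\le1$ such that, for small $\epsilon$,*
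$$N_k^\star(\epsilon,S)\le C\,\epsilon^{-2-d/\gamma_k}/\log\log(1/\epsilon).$$

A segment has the same order of content at every resolution, but permits no such saving.

## 5 Discussion

CARROT's sample size is optimal for its stated goal of serving every trade-off, even against adaptive data collection. For smaller menus it can be improved, and Corollary 3.8 gives the improvement up to constants.

Some cases are not settled here. For $\alpha<1<\gamma_{\min}$, we match the upper bound only in the setting of Theorem 3.5. For $\alpha=1$ and $K\ge3$, the largest possible ratio $n_k/N_k^\star$ lies between orders $\log\log(1/\epsilon)$ and $\log(1/\epsilon)$. We do not treat $\alpha>1$, unknown smoothness, or the dependence on $M$. PRUNE's budgets hold in expectation.

## References

- J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- R. Castro, R. Willett and R. Nowak (2005). Faster rates in regression via active learning. *NIPS*.
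- K. Falconer, J. Fraser and T. Kempton (2020). Intermediate dimensions. *Math. Z.*
- K. Fässler and T. Orponen (2014). On restricted families of projections in $\mathbb R^3$. *Proc. London Math. Soc.*
- Q. J. Hu et al. (2024). RouterBench: A benchmark for multi-LLM routing system. arXiv:2403.12031.
- R. Kaufman (1968). On Hausdorff dimension of projections. *Mathematika*.
- S. Kpotufe, G. Yuan and Y. Zhao (2022). Nuances in margin conditions determine gains in active learning. *AISTATS*.
- G. Lai et al. (2026). Routing should pay for itself: Sparse supervision for economical LLM routing. arXiv:2609.37402.
- J. Langford and B. Zadrozny (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.
- A. Locatelli, A. Carpentier and S. Kpotufe (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.
- M. A. Martin and P. Mattila (1988). $k$-dimensional regularity classifications for $s$-fractals. *Trans. Amer. Math. Soc.*
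- S. Minsker (2012). Plug-in approach to active learning. *JMLR*.
- B. Ndjia Njike and X. Siebert (2023). Nonparametric active learning for cost-sensitive classification. arXiv:2310.00511.
- S. Shekhar, M. Ghavamzadeh and T. Javidi (2019). Active learning for binary classification with abstention. arXiv:1906.00303.
- S. Somerstep et al. (2025). CARROT: A cost aware rate optimal router. arXiv:2502.03261.
- T. Wegel, G. So, J. Park and F. Yang (2025). On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.
- H. Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.*

## A Supplementary definitions, results and proofs

### A.1 Learning the risk functions locally

**Lemma A.1.** *Let $Q$ be a dyadic cube of side $h\le1$ that meets $\operatorname{supp}P_X$. From $b$ labels of metric $k$, one can construct an estimate such that, for a constant $C_0$ and all $y>0$,*
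$$\mathbb P\Big\{\max_m\sup_Q|\hat\Phi_{m,k}-\Phi_{m,k}|>C_0\big(h^{\gamma_k}+\sqrt{y/b}\big)\Big\}\le C_0e^{-y}.$$

*Proof.* Choose $x_Q\in Q\cap\operatorname{supp}P_X$. Let $B=B(x_Q,\sqrt d\,h)\supset Q$ and $\pi=P_X(\cdot\mid B)$. By Assumption 3.3, $\pi$ has density at least $c/\Lambda(B)$ on a fixed fraction of $B$.

It follows that $\sup_B|f|\le C\|f\|_{L^2(\pi)}$ for polynomials $f$ of degree less than $\gamma_k$. To see this, rescale $B$ to the unit ball. If the bound failed, a sequence of polynomials of sup norm one would tend to zero in $L^2$ on sets of measure bounded below. A subsequence would converge to a nonzero polynomial $f$ with $\inf_{t>0}\Lambda(B\cap\{|f|\le t\})>0$, which is impossible.

An orthonormal basis $(f_a)$ of these polynomials in $L^2(\pi)$ is therefore uniformly bounded on $B$. Draw $X_1,\dots,X_b$ from $\pi$ and set
$$\hat\Phi_{m,k}=\sum_a\Big(b^{-1}\sum_if_a(X_i)[Y_i]_{m,k}\Big)f_a.$$
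Its mean is the orthogonal projection of $\Phi_{m,k}$. This projection is bounded in sup norm and preserves the Taylor polynomial at $x_Q$, so the bias on $Q$ is at most $Ch^{\gamma_k}$. Hoeffding's inequality for each coefficient completes the proof. ∎

### A.2 The upper bound

Let $\Delta_S(x)=\min_{\mu\in S}\Delta_\mu(x)$. Order statistics are Lipschitz. Hence $\Delta_\mu(x)$ is $2\sqrt K$-Lipschitz in $\mu$, and $\Delta_S$ is $\beta$-Hölder with constant $C$.

**Lemma A.2.** *For $P\in\mathcal P(S)$ and $t>0$, we have $P_X\{\Delta_S\le t\}\le CH_t(S)$.*

*Proof.* Take a cover by balls $B(\mu^i,t_i)$ with $\mu^i\in S$ and $t_i\ge t$. If $\Delta_S(x)\le t$, then $\Delta_{\mu^i}(x)\le(1+2\sqrt K)t_i$ for some $i$. Apply Assumption 3.2 and sum over $i$. ∎

**Lemma A.3.** *Let $W$ be nondecreasing, with $W(1)\ge c$ and $W(st)\le sW(t)$ for $s\ge1$. Suppose that $P\in\mathcal P(S)$ and $P_X\{\Delta_S\le t\}\le W(t)$ for all $t$. Then PRUNE with input $\epsilon$ satisfies*
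$$\sup_{\mu\in S}\mathbb E\,\mathcal E_P(\mu,\hat g_\mu)\le C\epsilon^{1+\alpha},\qquad\mathbb EN_k\le C\epsilon^{-2-d/\gamma_k}W(\epsilon^{\beta/\gamma_k}).$$

*Proof.* Imagine that all possible batches are drawn in advance, and that PRUNE pays only for those it reads. This defines a stage-$j$ estimate on the whole support. Let $\xi_j(x)$ be its largest entrywise error at $x$, and put $w_j=3C_0e_j$. Lemma A.1 with $y=4(j+1)s^2$ gives, for each batch,
$$\mathbb P\{\text{sup error on its cube}>sw_j\}\le C_0e^{-4(j+1)s^2},\qquad s\ge1.\tag{1}$$

*Risk.* Suppose $(x,\mu)$ is closed at stage $j$ with a suboptimal model. The loss is at least $\Delta_\mu(x)$, and at most $2\xi_j(x)$ minus the estimated margin. When $j\ge1$, the estimated margin exceeds $2w_j$, which forces $\xi_j(x)>w_j$. So the loss at $x$ is always at most
$$2w_0\mathbb 1\{\Delta_\mu\le2w_0\}+\sum_{j\ge0}2\xi_j\,\mathbb 1\{\xi_j>w_j,\ \Delta_\mu\le2\xi_j\}.$$
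Split each term according to $2^iw_j<\xi_j\le2^{i+1}w_j$. Apply (1) for fixed $x$, and then Assumption 3.2. The expected excess risk is at most
$$Cw_0^{1+\alpha}+C\sum_{j,i\ge0}(2^iw_j)^{1+\alpha}e^{-4(j+1)4^i}\le C\epsilon^{1+\alpha}.$$

*Labels.* Fix $k$ and $j<\bar j$. Write $h=h_{k,j}$, $r=e_j^{\beta/\gamma_k}$ and $\lambda=r/e_j\ge1$. For a cube $Q$ of side $h$ that meets the support, put
$$a_Q=\inf_{Q\cap\operatorname{supp}P_X}\Delta_S,\qquad\xi_Q=\sup_{Q\cap\operatorname{supp}P_X}\xi_{j+1}.$$
If the batch for $Q$ is bought, some pair in $Q$ survived stage $j+1$. Hence $a_Q\le2w_{j+1}+2\xi_Q\le Cr+2\xi_Q$.

Every cube used at stage $j+1$ has side at least $e_j^{1/\beta}/2$, while $h\le r^{1/\beta}$. So $Q$ meets at most $C\lambda^{d/\beta}$ of them. Since $\lambda w_{j+1}=6C_0r$, (1) gives
$$\mathbb P\{\xi_Q>6C_0sr\}\le C\lambda^{d/\beta}e^{-4s^2\lambda^2}\le Ce^{-s^2},\qquad s\ge1.$$

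If $a_Q\le sr$ with $s\ge1$, then $\Delta_S\le Csr$ within distance $h$ of $x_Q$, because $h^\beta\le r$. The balls $B(x_Q,h)$ have mass at least $ch^d$ and bounded overlap. There are therefore at most $Cs\,h^{-d}W(r)$ such cubes.

Summing over dyadic $s$, the expected number of batches bought is at most $Ch^{-d}W(r)$. This also holds at $j=\bar j$, where there are $O(1)$ cubes and $W(r)\ge c$. Finally, $W(e_j^{\beta/\gamma_k})\le2^jW(\epsilon^{\beta/\gamma_k})$, so
$$\mathbb EN_k\le C\epsilon^{-2-d/\gamma_k}W(\epsilon^{\beta/\gamma_k})\sum_{j\ge0}(j+1)2^{-j}.\qquad∎$$

*Proof of Theorem 3.7.* By Lemma A.2 we may take $W(t)=CH_t(S)$ in Lemma A.3. Replacing $\epsilon$ by $c\epsilon$ changes $n_k$ by at most a constant factor. ∎

### A.3 The lower bound

The margin condition limits the mass of close calls at each single trade-off. We must make the *union* of the close calls over the menu as large as possible, and then hide an independent sign in every cube that meets this union.

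#### A template for the hard instances

Fix $k\le K_1$ and an index $l$ with $\gamma_l=\gamma_{\min}$; possibly $l=k$. Use the coordinates $z(\mu)=(\mu_i/\mu_l)_{i\ne l}$. On $\Delta_\tau^{K-1}$ this map is bi-Lipschitz and sends segments to segments. For a small $h=2^{-n}$, put
$$\delta=h^{\gamma_k},\qquad r=h^\beta\ge\max(h,\delta),\qquad R=1+2/\tau,\qquad\tau_0=1/(16R).$$

We use a standard interpolation fact. If the derivatives of $f$ of each order $0\le p\le\lceil\gamma\rceil$ are bounded by $a\lambda^p$, with $\lambda\ge1$, then
$$f\in\Sigma(\gamma,Ca\lambda^\gamma).\tag{2}$$

A *template* consists of the following objects:

- a law $P_X$ satisfying Assumption 3.3;
- a function $u\in\Sigma(\gamma_l,C)$ with $|u|\le2R$;
- an affine map $v:[0,1]^d\to[1,2]^{K-1}$;
- a finite family $\mathcal Q$ of disjoint open cubes;
- smooth functions $0\le\chi_Q\le1$, vanishing outside $Q$, with derivatives of order $p$ bounded by $C_ph^{-p}$.

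For $\omega\in\{\pm1\}^{\mathcal Q}$, define
$$b_\omega=\delta\sum_Q\omega_Q\chi_Q,\qquad F_\mu=u-\langle v,z(\mu)\rangle+(\mu_k/\mu_l)\,b_\omega.$$

**Lemma A.4.** *Suppose a template has the following two properties.*

*(M) $P_X\{|F_\mu|\le t\}\le Ct^\alpha$ for all $t>0$, all $\omega$, and all $\mu$ with $\mu_l\ge\tau_0$.*

*(T) There are points $\mu^1,\dots,\mu^J\in S\cap\Delta_\tau^{K-1}$ and sets $A_Q\subset Q$ with $P_X(A_Q)\ge cJ\delta^\alpha/|\mathcal Q|$. Each $x\in A_Q$ satisfies $\chi_Q(x)=1$ and, for some $j=j(x)$,*
$$|u(x)-\langle v(x),z(\mu^j)\rangle|\le\tau\delta/2.$$

*If $\delta\ge C_1\epsilon$ for a large constant $C_1$, then every $\epsilon$-accurate algorithm, on some instance in $\mathcal P(\Delta^{K-1})$, requests at least $c|\mathcal Q|\delta^{-2}$ labels of metric $k$ inside $\bigcup\mathcal Q$ in expectation.*

*Proof.* Let $D(x)\in\mathbb R^K$ have $l$-th coordinate $u(x)$ and remaining coordinates $-v(x)$, and then add $b_\omega(x)$ to coordinate $k$. For every metric $i$, set
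$$\Phi_{1,i}=\tfrac13+\kappa D_i,\qquad\Phi_{2,i}=\tfrac13,\qquad\Phi_{m,i}=1\quad(m\ge3).$$
By (2), a small constant $\kappa$ ensures Assumption 3.1 and $|\kappa D_i|\le1/6$. Given $X$, let the entries of $Y$ for unknown metrics be independent Bernoulli variables, and let the others be deterministic. Only the law of $Y_{1,k}$ depends on $\omega$.

Here $\Delta_\mu=\kappa|\langle\mu,D\rangle|$. If $\mu_l\ge\tau_0$, this equals $\kappa\mu_l|F_\mu|$, and (M) applies. If $\mu_l<\tau_0$, then for $\delta\le1/4$,
$$\langle\mu,D\rangle\le2R\tau_0-(1-\tau_0)+\delta<-\tfrac12.$$
So for large $K_\alpha$, every instance belongs to $\mathcal P(\Delta^{K-1})\subset\mathcal P(S)$.

We now apply Assouad's argument. Let $\mathbb P_\omega$ be the law of the whole interaction, let $\omega^Q$ be $\omega$ with the sign at $Q$ flipped, and let $N_{k,Q}$ count labels of metric $k$ in $Q$. The chain rule gives
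$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega^Q})\le C\delta^2\,\mathbb E_\omega N_{k,Q}.$$
Suppose the conclusion fails for every $\omega$, with a small enough $c$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^Q})$ over $\omega$ and $Q$ is then at most $1/2$.

At $x\in A_Q$ we have $\omega_QF_{\mu^{j(x)}}(x)\ge\tau\delta/2$. Flipping $\omega_Q$ therefore changes the best model at $(x,\mu^{j(x)})$, and a mistake there costs at least $\kappa\tau^2\delta/2$. The probabilities of a mistake under $\omega$ and $\omega^Q$ sum to at least $1-\mathrm{TV}$. Integrating over the disjoint sets $A_Q$ gives
$$2^{-|\mathcal Q|}\sum_\omega\sum_{j=1}^J\mathbb E_\omega\,\mathcal E(\mu^j,\hat g_{\mu^j})\ge cJ\delta^{1+\alpha}.$$
For large $C_1$ the right side exceeds $J\epsilon^{1+\alpha}$, a contradiction. ∎

From now on, $h$ is the smallest power of two with $\delta\ge C_1\epsilon$. Thus $\delta\asymp\epsilon$ and $r\asymp r_k$.

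#### Choosing the hard trade-offs

**Lemma A.5 (Discrete Frostman lemma).** *A nonempty bounded set $Z\subset\mathbb R^{K-1}$ contains points $z_1,\dots,z_J$ such that $Jr^\alpha\ge H_r(Z)/20$ and every ball of radius $t\ge r$ contains at most $(t/r)^\alpha$ of them.*

*Proof.* Take a longest sequence in $Z$ with the second property. Appending any $z\in Z$ violates that property. So $z$ lies in a ball of some radius $t\ge r$ containing $a$ terms, where $a+1>(t/r)^\alpha\ge1$. Then $a\ge1$ and $t^\alpha\le2ar^\alpha$.

These radii are bounded. By Vitali's covering lemma, some disjoint subfamily of the balls has fivefold enlargements that cover $Z$. Recentering the enlargements in $Z$ at most doubles their radii. Hence $H_r(Z)\le10^\alpha\cdot2Jr^\alpha$. ∎

Write $x=(x_1,x')$, and let $\mathbb P_{x'}$ be the uniform law of $x'$.

**Lemma A.6.** *In each case of Theorem 3.4, there are points $z_j=z(\mu^j)$ with $\mu^j\in S$, and an affine map $v=v(x')$ into $[1,2]^{K-1}$, such that*
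$$r^\alpha\sum_{j=1}^J\mathbb P_{x'}\{|\langle v,z_j-z\rangle|\le t\}\le Ct^\alpha\qquad(z\in\mathbb R^{K-1},\ t\ge r)\tag{3}$$
*and $cH_r(S)\le Jr^\alpha\le C$. For general menus in case (b), the lower bound is divided by $\log(1/r)$. When $\alpha=1$, the map $v$ is constant and the numbers $\langle v,z_j\rangle$ are $r$-separated.*

*Proof.* Let $V$ be uniform on $\{1\}\times[1,2]^{K-2}$. For $w\ne0$,
$$\mathbb P\{|\langle V,w\rangle|\le t\}\le Ct/\|w\|.\tag{4}$$
Indeed, if $|w_i|\ge\|w\|/(8K)$ for some $i\ge2$, integrate over that coordinate of $V$. Otherwise $|\langle V,w\rangle|\ge\|w\|/2$ always.

Apply Lemma A.5 to $z(S)$, and split the points into dyadic shells around $z$. By (4),
$$r^\alpha\sum_j\mathbb P\{|\langle V,z_j-z\rangle|\le t\}\le C\sum_{i\ge0}(2^it)^\alpha2^{-i},\tag{5}$$
where only nonempty shells contribute.

For $\alpha<1$ the series is $O(t^\alpha)$. Take $v=(1,1+x_2,\dots,1+x_{K-1})$, which has the law of $V$. This is where we use $d\ge K-1$.

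For $\alpha=1$, apply (5) with $t=r$ and with $z$ equal to each of the $J$ points. Only $O(\log(1/r))$ shells contribute. So for some value $v$ of $V$, at most $CJ\log(1/r)$ pairs have projections within $r$ of each other. By Turán's theorem, some $cJ/\log(1/r)$ of the points have $r$-separated projections. Keep these points. Separation implies (3).

If $S$ lies on a line or is connected, let $w$ join two farthest points of $z(S)$. By (4), some value $v$ of $V$ has $|\langle v,w\rangle|\ge c\|w\|$. In the first case the projection is bi-Lipschitz on $z(S)$. In the second, its image is an interval of length at least $c\operatorname{diam}S$. Either way, a maximal $r$-separated subset of the image has $Jr\ge cH_r(S)$.

In all cases $Jr^\alpha\le C$, because $z(S)$ is bounded. ∎

#### Proof of Theorem 3.4

Let $P_X$ be uniform on $[0,1]^d$, and take $v$ and the $z_j$ from Lemma A.6. Note that $|\langle v,z_j\rangle|\le R-1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For a cube $Q$ of side $h$ and center $a$, put $\chi_Q(x)=\prod_i\chi((x_i-a_i)/h)$. Write $\frac12Q$ for the concentric cube of side $h/2$.

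It suffices to build a template satisfying (M), (T) and
$$|\mathcal Q|h^d\ge cJr^\alpha.\tag{6}$$
Lemmas A.4 and A.6 then give the theorem. An i.i.d. sample puts an expected fraction $|\mathcal Q|h^d$ of its labels in $\bigcup\mathcal Q$, so the claim after Corollary 3.8 follows as well.

**Case 1: $\gamma_{\min}\le1$.**

*Step 1: a Lipschitz function with many ties.* For each $x'$, let $\nu_{x'}$ be Lebesgue measure on $[-R,R]$ plus an atom of mass $r^\alpha$ at each $\langle v(x'),z_j\rangle$. Its total mass is $T=2R+Jr^\alpha\asymp1$. Define its quantile function
$$q(x_1,x')=\min\{y\in[-R,R]:\nu_{x'}[-R,y]\ge Tx_1\}.$$
Since $\nu_{x'}$ dominates Lebesgue measure on $[-R,R]$, the function $q$ is $T$-Lipschitz in $x_1$. Moving every atom by at most $t$ moves each quantile by at most $t$, so $q$ is also $C$-Lipschitz in $x'$.

Given $x'$, the law of $q$ is $\nu_{x'}/T$. Hence (3) gives
$$\Lambda\{|q-\langle v,z\rangle|\le t\}\le Ct^\alpha\qquad(z\in\mathbb R^{K-1},\ t\ge r).\tag{7}$$
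Also, the set where $q=\langle v,z_j\rangle$ for some $j$ has volume $Jr^\alpha/T$.

Let $\mathcal Q$ consist of the cubes of the $h$-grid whose closures meet this set, and let $j(Q)$ be a corresponding index. Then (6) holds, and $|q-\langle v,z_{j(Q)}\rangle|\le Ch$ on $Q$.

*Step 2: flattening.* Let $s=s(x_1)\in[-\frac12,\frac12]$ be the offset of $x_1$ from the center of its grid interval, in units of $h$. Put
$$\tilde q(x)=q\big(x_1-hs\chi(s),\,x'\big),\qquad u_0=\tilde q+\sum_{Q\in\mathcal Q}\chi_Q\big(\langle v,z_{j(Q)}\rangle-\tilde q\big).$$
The bracket is $O(h)$ on $Q$, and $|\nabla\chi_Q|\le C/h$. Thus $u_0$ is $C$-Lipschitz, with $|u_0|\le R$ and $|u_0-q|\le Ch$. On $\frac12Q$ we have $u_0=\langle v,z_{j(Q)}\rangle$. On the middle half $|s|\le\frac14$ of each grid interval, both $u_0$ and $b_\omega$ are constant in $x_1$.

*Step 3: breaking the ties.* For a large constant $\Gamma$, set
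$$u=u_0+\Gamma r|s|^{1/\alpha}.$$
The added term is continuous, bounded by $\Gamma r$, and Lipschitz with constant $\Gamma r/(\alpha h)$. Since $r=h^{\gamma_l}$, we get $u\in\Sigma(\gamma_l,C)$. Also $|u|\le2R$ for small $h$.

Let $\mu_l\ge\tau_0$. The function $F_\mu-\Gamma r|s|^{1/\alpha}$ is $C_2r/h$-Lipschitz in $x_1$, with $C_2$ independent of $\Gamma$. Choose $\Gamma\ge4^{1/\alpha}(C_2+1)$. On each outer quarter of a grid interval, $F_\mu$ is then monotone in $x_1$, with slope at least $r/h$ in absolute value. On the middle half it equals $\Gamma r|s|^{1/\alpha}$ plus a constant.

Because $y\mapsto y^\alpha$ is subadditive, it follows that for every grid interval $I$, every $x'$ and every $t\le r$,
$$\Lambda\{x_1\in I:|F_\mu(x_1,x')|\le t\}\le Ch(t/r)^\alpha.\tag{8}$$

*Step 4: condition (M).* The function $F_\mu$ differs from $q-\langle v,z(\mu)\rangle$ by at most $Cr$. For $t\ge r$, (M) follows from (7).

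For $t<r$, every grid cube that meets $\{|F_\mu|\le t\}$ lies in $\{|q-\langle v,z(\mu)\rangle|\le Cr\}$. By (7), these cubes have total volume at most $Cr^\alpha$. By (8), the set $\{|F_\mu|\le t\}$ fills at most a fraction $C(t/r)^\alpha$ of each. This proves (M).

*Step 5: condition (T).* Take
$$A_Q=\{x\in\tfrac12Q:\Gamma r|s|^{1/\alpha}\le\tau\delta/2\},\qquad j(x)=j(Q).$$
Since $\delta\le r$, its volume is at least $ch^d(\delta/r)^\alpha$. By (6), this is at least $cJ\delta^\alpha/|\mathcal Q|$.

**Case 2: $\gamma_{\min}>1$ and $\alpha=1$.** Now $r=h$ and $v$ is constant. We repeat the construction idea of Locatelli et al. (2017) at each hard trade-off.

Let $u=R(2x_1-1)$. Keep a constant fraction of the $z_j$ so that their projections are $2Rh$-separated. The slabs $\{|u-\langle v,z_j\rangle|<Rh\}$ are then disjoint and have width $h$. Tile each with $h^{1-d}$ cubes. These form $\mathcal Q$, and (6) holds.

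Since $\delta/h\to0$, we have $\partial_1F_\mu\ge R$ for small $h$, which gives (M). For a cube in slab $j$, let $A_Q$ be the part of $\frac12Q$ where $|u-\langle v,z_j\rangle|\le\tau\delta/2$. Its volume is at least $c\delta h^{d-1}$, which gives (T). ∎

#### Proof of Theorem 3.5

Here we need a smooth function whose values concentrate on an $\alpha$-dimensional set. We build it on a Cantor set of positive volume.

*The prompts.* Recall that $h=2^{-n}$. Put
$$g_i=\tfrac18\max\{i^{-2},\,2^{i-n}\mathbb 1\{i\le n\}\},\qquad\text{so that}\quad\sum_{i\ge1}g_i<\tfrac12.$$
Starting from $[0,1]$, remove at step $i$ the open middle fraction $g_i$ of every remaining interval. Let $E$ be the limit set, and let $P_X$ be uniform on $E^d$. Its density lies in $[1,2^d]$.

Call a product of step-$i$ intervals a *level-$i$ cube*. It has side at most $2^{-i}$ and mass $2^{-id}$, which gives Assumption 3.3. Distinct level-$i$ cubes are at sup-distance at least $2^{-i}/(8i^2)$. At level $n$, this distance is at least $h/8$.

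*The function.* Number the $2^d$ children of each cube by $0,\dots,2^d-1$. By the separation, there is a smooth $a_i:[0,1]^d\to[0,2^d-1]$ that equals the assigned number on each level-$i$ cube and has derivatives of order $p$ bounded by $C_p(i^22^i)^p$. With $\rho=2^{-d/\alpha}$, define
$$U=\sum_{i\ge1}\rho^ia_i,\qquad U_i=\sum_{p\le i}\rho^pa_p.$$
Since $\alpha\gamma_l<d$, the series $\sum_i\rho^i(i^22^i)^{\gamma_l}$ converges. So $U\in\Sigma(\gamma_l,C)$ by (2).

Under $P_X$, the digits $a_i$ are independent and uniform. Since $\alpha\le1$, we have $(2^d-1)\rho^p\le\rho^{p-1}-\rho^p$. Telescoping shows that $0\le U\le1$ and $0\le U-U_i\le\rho^i$. It also shows that, on $E^d$, the function $U_i$ takes $\rho^{-i\alpha}$ equally likely values that are $\rho^i$-separated. Therefore
$$P_X\{|U-y|\le t\}\le Ct^\alpha\qquad(y\in\mathbb R,\ t>0).\tag{9}$$

*The template.* By (4), choose a constant $v$ such that $\langle v,z(\mu)\rangle$ covers an interval $[y_0,y_0+\lambda]$, with $\lambda>0$, as $\mu$ runs along the segment. Set $u=y_0+\lambda U$. Let $\mathcal Q$ consist of the open $h/16$-neighborhoods, in sup-distance, of the level-$n$ cubes. Choose $\chi_Q$ equal to one on the level-$n$ cube inside $Q$.

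On the support, $b_\omega$ takes only the values $\pm\delta$. So (M) follows from (9).

For (T), take the least $i$ with $\lambda\rho^i\le\tau\delta/2$. For each value $y$ of $U_i$ on $E^d$, choose a point $\mu^j$ of the segment with $\langle v,z(\mu^j)\rangle=y_0+\lambda y$. There are $J\le C\delta^{-\alpha}$ such points. Condition (T) then holds with $A_Q=Q\cap E^d$, which has mass $1/|\mathcal Q|$.

Since $|\mathcal Q|=h^{-d}$, Lemma A.4 gives the theorem. ∎

### A.4 Proof of Proposition 4.1

*The menu.* Start with a disc of radius $t_0$ in the interior of the simplex. At step $j$, replace each disc by $m_j$ discs of radius $t_j=t_{j-1}/m_j$, lined up along its diameter in direction $\theta_j$.

Group the steps into consecutive blocks $p=1,2,\dots$. Block $p$ has $2^p$ steps, each with $m_j=2^p$, and uses each direction $\pi a/2^p$, $0\le a<2^p$, once. Let $S$ be the limit set. Step $j$ has $t_0/t_j$ discs, and each contains a point of $S$.

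*Its content.* Consider the probability measure on $S$ that gives each step-$j$ disc mass $t_j/t_0$. A ball of radius $t\in[t_j,t_{j-1})$ meets at most nine discs of step $j-1$, and at most $3t/t_j$ children of each. Its mass is therefore at most $27t/t_0$. Hence $H_r(S)\ge t_0/27$ for every $r$. Covering by one ball gives $H_r(S)\le C$ for $r\le1$.

*Close calls are rare.* Fix a small $t$. Let $p$ be the last block in which all radii are at least $t$, and write $m=2^p$. Block $p+1$ ends below radius $t$, so $\log_2(t_0/t)\le(p+1)2^{p+2}$. Thus $p\ge c\log\log(1/t)$.

Choose a point $\mu_B\in S$ in each disc $B$, and put
$$Z(x)=\sum_{j\text{ in block }p}\#\{\text{step-}j\text{ discs }B:\Delta_{\mu_B}(x)\le9t_j\}.$$
By Assumption 3.2, $\mathbb EZ(X)\le9K_\alpha t_0m$.

Suppose that $\Delta_\mu(x)\le t$ for some $\mu\in S$. Since $M=2$, the map $\mu'\mapsto\Delta_{\mu'}(x)$ is the absolute value of a $2$-Lipschitz affine function on the plane of the simplex. It is therefore constant on some line through $\mu$, say with direction $\theta$.

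Fix a step $j$ in block $p$ and a step-$j$ disc containing $\mu$. A sibling $i$ places away lies within distance $(2+2i|\sin(\theta-\theta_j)|)t_j$ of the line. It is counted in $Z(x)$ whenever $i|\sin(\theta-\theta_j)|\le1$. So step $j$ contributes at least
$$\min\{m/2,\ 1/|\sin(\theta-\theta_j)|\}.$$
The $a$-th closest direction to $\theta$ in the block has $|\sin(\theta-\theta_j)|\le\pi a/m$. Summing over $a$ gives $Z(x)\ge(m\log m)/\pi$.

By Markov's inequality, $P_X\{\Delta_S\le t\}\le C/p$. After enlarging $C$, we have for all $t>0$
$$P_X\{\Delta_S\le t\}\le W(t):=\frac{C}{\log\log(e^e+1/t)}.$$
This $W$ meets the conditions of Lemma A.3, because $y\mapsto\log\log(e^e+y)$ is positive, increasing and concave on $[0,\infty)$. That lemma, applied with input $c\epsilon$, completes the proof. ∎
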